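# Generalized least squares overcomes the critical threshold exactly when the referral tree has a large core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-driven sampling (RDS) reaches a hidden population through peer referral. Under the usual Markov model, the variance of the sample average can decay more slowly than $1/n$. Roch and Rohe proved that generalized least squares (GLS) has variance $O(1/n)$ when the covariance is known and the referral tree is a complete binary tree. This paper finds the order of the GLS variance on every tree. If the outcome involves $r$ distinct nontrivial eigenvalues of the transition matrix, then the variance is of order $1/s$, where $s$ counts the participants who remain after the leaves are deleted $r-1$ times. We also prove a normal approximation that holds from every seed, compute the limiting variance on regular trees, and obtain a central limit theorem on Galton–Watson trees. Finally, when the number of referrals per participant is bounded, a feasible estimator that uses only the outcomes and the tree has asymptotically the same mean squared error as GLS with known covariance.

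## 1 Introduction

In respondent-driven sampling, each participant recruits further participants from among their contacts [Hec97]. The design is widely used to measure HIV prevalence in populations that have no sampling frame. Contacts tend to be alike, so the observations are dependent. Under a Markov model with $m$ referrals per participant, the variance of the sample average decays more slowly than $1/n$ once the outcome is correlated with an eigenvector whose eigenvalue $\lambda<1$ satisfies $m\lambda^2>1$ [Roh19].

Roch and Rohe [RR18] showed that reweighting can restore the usual rate. Their main theorem states that, for a fixed reversible chain on a complete binary tree, the GLS estimator has variance $O(1/n)$. They expected this to extend to other trees, and they found the limiting constant when only one nontrivial eigenvalue is involved. Yan, Hanlon, Roch and Rohe [YHRR20] proved that GLS is asymptotically normal for a two-block model on a regular tree. Their simulations suggested that normality persists with more blocks and on Galton–Watson trees. Zhang, Rohe and Roch [ZRR18] noted that feasible GLS lacked theoretical guarantees. They gave a different estimator with error $O(\sqrt{\log n/n})$ on dense blockmodels with observed block labels.

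This paper treats general trees, limiting distributions and feasibility together. Theorem 3.1 gives matching upper and lower bounds for the GLS variance on every finite tree, and hence a necessary and sufficient condition for the $O(1/n)$ rate. Theorems 3.2 and 3.4 establish the normality suggested in [YHRR20]. Theorem 3.3 replaces the $O(1/n)$ of [RR18] by an exact limit. Theorem 4.1 shows that, with a bounded number of referrals, not knowing the covariance costs nothing to first order.

**A motivating example.** Suppose the population lives in two towns of equal size. A referral stays in the same town with probability $p\in(1/2,1)$, crosses otherwise, and reaches a uniformly chosen resident. Start with a complete binary tree of depth $H$ and let everyone in its last wave refer $k\ge1$ more people, so that $n$ is of order $k2^H$.

If everyone in one town is HIV+ and everyone in the other is HIV−, then the GLS variance is of order $1/n$. Now suppose that the two prevalences are 10% and 90%. Theorem 3.1 shows that the variance is of order $2^{-H}$, however large $k$ is. The added wave can hold nearly the whole sample and still improve the variance by only a bounded factor.

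## 2 Preliminaries

We use the model of [RR18]. The population is a finite set $G$, and $P$ is an irreducible transition matrix on $G$ with stationary distribution $\pi$. The referral tree $\mathbb T$ has $n$ nodes and root $0$. Write $\tau'$ for the parent of $\tau$, $d$ for the graph distance, and $|\tau|=d(0,\tau)$ for the wave of $\tau$. The subtree $\mathbb T_\tau$ consists of $\tau$ and its descendants.

In the $(\mathbb T,P)$-walk, each $X_\tau$ is drawn from $P(X_{\tau'},\cdot)$, with independent transitions along different edges. For a nonconstant outcome $y:G\to\mathbb R$, we observe $Y_\tau=y(X_\tau)$ and estimate $\mu=\sum_i\pi_iy(i)$. The symbols $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ refer to $X_0\sim\pi$, while $\mathbb P_x$ and $\mathbb E_x$ refer to the seed $X_0=x$. For any nonnegative random variable $V$,
$$\mathbb E_xV\le \mathbb EV/\min_i\pi_i. \tag{1}$$

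The **order** $r$ of the outcome is the dimension of the span of $\{P^j(y-\mu):j\ge0\}$. In particular, $1\le r\le\operatorname{rank}(P)$.

Unless stated otherwise, $P$ is also **reversible and aperiodic**. Let $\rho<1$ be the largest modulus of an eigenvalue other than $1$. Projecting onto the eigenspaces of $P$ gives an orthogonal decomposition in $L^2(\pi)$,
$$y-\mu=\sum_{\ell=1}^ry_\ell,\qquad Py_\ell=\lambda_\ell y_\ell,\qquad \beta_\ell^2=\|y_\ell\|_\pi^2>0,$$
with $-1<\lambda_1<\dots<\lambda_r<1$. The case $r=1$ is the rank-two model of [RR18].

By reversibility, the walk along any path of $\mathbb T$ is a stationary $P$-chain. Therefore
$$|\operatorname{Cov}(f(X_\sigma),g(X_\tau))|\le\rho^{d(\sigma,\tau)}\|f\|_\infty\|g\|_\infty, \tag{2}$$
and the covariance matrix of $Y=(Y_\tau)$ is [Roh19]
$$\Sigma_{\sigma\tau}=\gamma(d(\sigma,\tau)),\qquad \gamma(j)=\sum_{\ell=1}^r\beta_\ell^2\lambda_\ell^j,$$
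with $0^0=1$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $P$ and $y$ unless noted.

**Remark 2.1.** For the random walk on a social network, the population average of $y$ is the ratio of the stationary means of $y/\deg$ and $1/\deg$. Root-$n$ estimates of these two means give a root-$n$ estimate of the population average.

## 3 GLS on an arbitrary referral tree

Among the averages $\sum_\tau g_\tau Y_\tau$ with deterministic weights summing to one, the GLS estimator $\hat\mu_{\rm GLS}$ has the least variance. Under our assumptions $\Sigma$ is invertible (Lemma A.1), so
$$\hat\mu_{\rm GLS}=\frac{\mathbf 1^T\Sigma^{-1}Y}{\mathcal I},\qquad \operatorname{Var}(\hat\mu_{\rm GLS})=\frac1{\mathcal I},\qquad \mathcal I=\mathcal I(\mathbb T)=\mathbf 1^T\Sigma^{-1}\mathbf 1.$$
All proofs are in Appendix A.

### 3.1 Main result

**Definition 1.** The **core** $S$ of $\mathbb T$ consists of the root and all nodes $\tau$ for which $\mathbb T_\tau$ has depth at least $r-1$. Its size is $s=|S|$.

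Equivalently, $S$ is the subtree left after $r-1$ rounds of deleting all childless nodes other than the root.

**Theorem 3.1 (Main Result).** *For every finite rooted tree $\mathbb T$,*
$$\frac cs\le\operatorname{Var}(\hat\mu_{\rm GLS})\le\frac Cs .$$
*The upper bound holds for every irreducible $P$, without reversibility or aperiodicity.*

Along any sequence of trees, therefore, the variance is $O(1/n)$ if and only if $\liminf s/n>0$. It tends to zero if and only if $s\to\infty$. On a star with $r\ge2$, it stays bounded away from zero.

Every node lies at most $r-1$ waves below a core node. If each participant makes at most $D$ referrals, as in a study with $D$ coupons, then
$$n\le(1+D+\dots+D^{r-1})\,s. \tag{3}$$
So the variance is of order $1/n$ uniformly over all such trees, however unbalanced. The upper bound for the complete binary tree is the main theorem of [RR18].

The upper bound adapts their idea of cancelling eigenvalues along short paths, but lets the paths overlap. The lower bound comes from writing $\mathcal I$ as the minimum of an energy on the tree.

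### 3.2 Normality from every seed

**Theorem 3.2.** *There is a $\theta\in(0,1)$, depending only on $P$ and $y$, with the following property. For a finite rooted tree, set*
$$\delta=\max_{\sigma\in S}\frac1s\sum_{\tau\in S}\theta^{d(\sigma,\tau)}.$$
*Then for every seed $x$,*
$$\sup_{t\in\mathbb R}\Big|\mathbb P_x\big(\sqrt{\mathcal I}\,(\hat\mu_{\rm GLS}-\mu)\le t\big)-\Phi(t)\Big|\le C\delta^{1/5},$$
*where $\Phi$ is the standard normal distribution function.*

If $U$ and $V$ are independent uniform core nodes, the triangle inequality gives $\delta^2\le\mathbb E\,\theta^{d(U,V)}\le\delta$. Thus $\delta\to0$ exactly when $d(U,V)\to\infty$ in probability. This is the geometric condition in Weibel's law of large numbers [Wei25], applied to the core.

With at most $D$ referrals per participant,
$$\max_{\sigma\in\mathbb T}\sum_{\tau\in\mathbb T}\theta^{d(\sigma,\tau)}\le\min_{R\in\mathbb N}\{(D+2)^R+n\theta^R\}\le Cn^{1-\varepsilon}, \tag{4}$$
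where $C$ and $\varepsilon>0$ also depend on $D$. By (3), the normal approximation then holds at a polynomial rate.

Some condition on the tree is needed. On a star with $r=1$, the limiting variance of $\sqrt n(\hat\mu_{\rm GLS}-\mu)$ under $\mathbb P_x$ is $[P(y^2)(x)-(Py(x))^2]/(1-\lambda_1)^2$, which can depend on $x$.

### 3.3 The limiting constant

**Theorem 3.3.** *Let $\mathbb T$ be the complete $m$-ary tree of depth $H$, with $m\ge2$. Define*
$$W(t)=\sum_{\ell=1}^r\beta_\ell^2(1-\lambda_\ell^2)\prod_{k\ne\ell}\big(1-2\sqrt m\,\lambda_k\cos t+m\lambda_k^2\big).$$
*As $H\to\infty$, $n\operatorname{Var}(\hat\mu_{\rm GLS})$ converges to*
$$v_m=\frac1{\prod_\ell(1-\lambda_\ell)^2}\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{(m-1)\log W(t)}{m+1-2\sqrt m\cos t}\,dt\right).$$
*Moreover, $v_m\ge\sum_\ell\beta_\ell^2\frac{1+\lambda_\ell}{1-\lambda_\ell}$, with equality if and only if $r=1$.*

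For $r=1$ this is the constant found in [RR18]. The last sum is the asymptotic variance of the sample average along a single referral chain. So branching has a strictly positive cost as soon as $r\ge2$, even with optimal weights. In the two-town population with $p=0.9$ and prevalences 10% and 90%, the sum is $1.53$, while $v_2\approx2.37$.

**Theorem 3.4.** *Let $\mathbb T^H$ consist of waves $0,\dots,H$ of a Galton–Watson tree with offspring mean $m\in(1,\infty)$, and run the walk given the tree. The limit*
$$\frac1v=\Big(1-\frac1m\Big)\lim_{j\to\infty}m^{-j}\,\mathbb E\,\mathcal I(\mathbb T^j)$$
*exists in $(0,\infty)$. Conditionally on survival, as $H\to\infty$, $n\operatorname{Var}(\hat\mu_{\rm GLS}\mid\mathbb T^H)\to v$ in probability, and $\sqrt n(\hat\mu_{\rm GLS}-\mu)$ converges in law to $N(0,v)$ from every seed.*

## 4 Using the outcomes to estimate the spectrum for feasible GLS

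To compute GLS one needs $r$, the $\lambda_\ell$ and the $\beta_\ell^2$. Above the critical threshold, sample covariances can converge more slowly than $n^{-1/2}$. The eigenvalues can still be estimated at rate $n^{-1/2}$, because the errors in their estimating equations are built from martingales. The procedure below is a tree version of Prony's method and the extended Yule–Walker equations of time series analysis [Ger70].

**Spectral fGLS.** Write $\tau^{(j)}$ for the ancestor $j$ waves above $\tau$, with $\tau^{(0)}=\tau$.

1. For $k=1,2,\dots$, form the matrix $\hat C^{(k)}$, indexed by $0\le i,j\le k$. Its $(i,j)$ entry is the empirical covariance of $Y_{\tau^{(k+i)}}$ and $Y_{\tau^{(k-j)}}$ over all $\tau$ with $|\tau|\ge2k$. Stop at the first $k$ with $|\det\hat C^{(k)}|\le1/\log n$. Call it $\hat r$, and put $\hat C=\hat C^{(\hat r)}$.
2. Solve $\sum_{j<\hat r}\hat C_{ij}\hat a_j=-\hat C_{i\hat r}$ for $0\le i<\hat r$.
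3. Let $\hat\lambda_1<\dots<\hat\lambda_{\hat r}$ be the roots of $z^{\hat r}+\sum_{j<\hat r}\hat a_jz^j$.
4. Solve $\sum_\ell\hat w_\ell\hat\lambda_\ell^j=\hat C_{0j}$ for $0\le j<\hat r$.
5. Set $\hat\Sigma_{\sigma\tau}=\sum_\ell\hat w_\ell\hat\lambda_\ell^{d(\sigma,\tau)}$, $\hat{\mathcal I}=\mathbf 1^T\hat\Sigma^{-1}\mathbf 1$ and $\tilde\mu=\mathbf 1^T\hat\Sigma^{-1}Y/\hat{\mathcal I}$.
6. Return the point $\hat\mu_{\rm fGLS}$ of $[\min_\tau Y_\tau,\max_\tau Y_\tau]$ nearest to $\tilde\mu$.

The procedure fails if the tree is too shallow to finish step 1, a linear system is singular, the roots are not distinct points of $(-1,1)$, or some $\hat w_\ell\le0$. In that case, return the sample average and set $\hat{\mathcal I}=n$.

**Theorem 4.1.** *Fix $D$. Along any sequence of trees with $n\to\infty$ and at most $D$ referrals per participant, and for every seed $x$,*
$$n\,\mathbb E_x(\hat\mu_{\rm fGLS}-\hat\mu_{\rm GLS})^2\to0\qquad\text{and}\qquad\hat{\mathcal I}/\mathcal I\to1\ \text{ in }\mathbb P_x\text{-probability}.$$
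*Consequently,*
$$\mathbb E(\hat\mu_{\rm fGLS}-\mu)^2=(1+o(1))\operatorname{Var}(\hat\mu_{\rm GLS})=O(1/n),$$
*and $\hat{\mathcal I}^{1/2}(\hat\mu_{\rm fGLS}-\mu)$ converges in law to $N(0,1)$ from every seed.*

This gives asymptotically valid confidence intervals on both sides of the critical threshold, without block labels or knowledge of $r$.

## 5 Summary

Under the Markov model, the effective sample size of GLS is, up to constants, the size of the core of the referral tree. The core is a positive fraction of the sample in coupon-limited designs and in supercritical Galton–Watson trees with finite offspring mean. In both settings GLS is asymptotically normal from every seed. In coupon-limited designs its performance can be matched using the observed data alone.

As in the main theorem of [RR18], the chain is fixed and sampling is with replacement. The constants depend on $P$ and $y$, and no uniformity over networks is claimed. The cutoff $1/\log n$ in Section 4 was chosen for the asymptotic argument, and its behavior in small samples is not studied here.

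## A Technical results

All martingales below are taken with respect to the filtration that reveals the $X_\tau$ one at a time in breadth-first order.

Let $\bar\tau$ be the core node nearest to $\tau$, so that $d(\tau,\bar\tau)\le r-1$. For each $\tau\in S\setminus\{0\}$, fix a descending path
$$\tau_0=\tau',\quad\tau_1=\tau,\quad\tau_2,\ \dots,\ \tau_r .$$
Such a path exists by the definition of $S$. For each $j\ge1$ the map $\tau\mapsto\tau_j$ is injective, because $\tau$ is the ancestor $j-1$ waves above $\tau_j$.

### A.1 An energy representation of GLS

Put $\Lambda=\operatorname{diag}(\lambda_\ell)$, $Q_0=\operatorname{diag}(\beta_\ell^2)$, and $Q_\tau=\operatorname{diag}(\beta_\ell^2(1-\lambda_\ell^2))$ for $\tau\ne0$. Let $Q$ be block diagonal with blocks $Q_\tau$. For $\phi,\psi\in(\mathbb R^r)^{\mathbb T}$ define
$$(L\phi)_0=\phi_0,\qquad(L\phi)_\tau=\phi_\tau-\Lambda\phi_{\tau'},\qquad(J\phi)_\tau=\mathbf 1^T\phi_\tau,$$
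$$\mathcal E(\phi,\psi)=(L\phi)^TQ^{-1}(L\psi),\qquad\mathcal E(\phi)=\mathcal E(\phi,\phi).$$
Let $F_\tau=(y_\ell(X_\tau))_{\ell\le r}$ and $\xi=LF$. Then $JF=Y-\mu\mathbf 1$, and under $\mathbb P$ the $\xi_\tau$ are bounded martingale differences with covariance $Q_\tau$.

**Lemma A.1.** *The matrix $\Sigma$ is positive definite, and $\mathcal I=\min\{\mathcal E(\phi):J\phi=\mathbf 1\}$. The minimizer $\phi^*$ is the unique solution of $J\phi=\mathbf 1$ that is $\mathcal E$-orthogonal to $\ker J$. For every $\psi$,*
$$\mathcal E(\phi^*,\psi)=\mathbf 1^T\Sigma^{-1}J\psi. \tag{5}$$

*Proof.* The matrix $K=L^{-1}QL^{-T}$ is the covariance of a stationary autoregression on $\mathbb T$ with coefficient $\Lambda$ and marginal covariance $Q_0$. Its $(\sigma,\tau)$ block is therefore $Q_0\Lambda^{d(\sigma,\tau)}$. Hence $\Sigma=JKJ^T$, which is positive definite because $J$ is onto.

Set $\phi^*=KJ^T\Sigma^{-1}\mathbf 1$. Then $J\phi^*=\mathbf 1$, and (5) holds because $\mathcal E(\phi,\psi)=\phi^TK^{-1}\psi$. By (5), $\mathcal E(\phi^*)=\mathcal I$ and $\phi^*$ is orthogonal to $\ker J$. Minimality and uniqueness follow from Pythagoras' theorem. ∎

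The lemma is purely algebraic. It remains true if $(\lambda_\ell,\beta_\ell^2)$ are replaced, in $L$, $Q$ and $\Sigma$, by any values in $(-1,1)\times(0,\infty)$.

Write $e=L\phi^*$ and $u=Q^{-1}e$. Taking $\psi=F$ in (5) gives
$$\mathcal I\,(\hat\mu_{\rm GLS}-\mu)=\sum_\tau u_\tau^T\xi_\tau. \tag{6}$$

### A.2 Proof of Theorem 3.1

*Upper bound.* Assume only that $P$ is irreducible. Let $\chi(z)=\sum_{j=0}^ra_jz^j$ be the monic polynomial of least degree with $\chi(P)(y-\mu)=0$. In the reversible case, $\chi(z)=\prod_\ell(z-\lambda_\ell)$.

We have $\chi(1)\ne0$. Otherwise $\chi(z)=(z-1)\tilde\chi(z)$, and $\tilde\chi(P)(y-\mu)$ would be a harmonic function with mean zero. It would then vanish, contradicting minimality.

Set $h_j=\sum_{i=j}^ra_iP^{i-j}(y-\mu)$ and $\Delta_j(\sigma)=h_j(X_\sigma)-Ph_j(X_{\sigma'})$. Then $h_0=h_{r+1}=0$ and $a_j(y-\mu)=h_j-Ph_{j+1}$. Along any descending path $\sigma_0,\dots,\sigma_r$, it follows that
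$$\sum_{j=0}^ra_j(Y_{\sigma_j}-\mu)=\sum_{j=1}^r\Delta_j(\sigma_j). \tag{7}$$

If $s=1$, the estimator $Y_0$ gives the bound. If $s\ge2$, consider
$$\Gamma=\frac1{(s-1)\chi(1)}\sum_{\tau\in S\setminus\{0\}}\sum_{j=0}^ra_jY_{\tau_j},$$
whose weights sum to one. For fixed $j\ge1$, the variables $\Delta_j(\tau_j)$ are martingale differences at distinct nodes. They are therefore orthogonal, and each has variance at most $\|h_j\|_\pi^2$. By (7) and Minkowski's inequality,
$$\operatorname{Var}(\hat\mu_{\rm GLS})\le\operatorname{Var}(\Gamma)\le\frac{\big(\sum_{j=1}^r\|h_j\|_\pi\big)^2}{\chi(1)^2\,(s-1)}.$$

*Lower bound.* Let $\alpha_\ell=\prod_{k\ne\ell}(1-\lambda_k)/(\lambda_\ell-\lambda_k)$. Lagrange interpolation of $z^j$, evaluated at $z=1$, gives $\mathbf 1^T\Lambda^j\alpha=1$ for $0\le j\le r-1$. So the vector
$$\phi^\circ_\tau=\Lambda^{d(\tau,\bar\tau)}\alpha$$
satisfies $J\phi^\circ=\mathbf 1$. Its increment $e^\circ=L\phi^\circ$ equals $\alpha$ at the root, equals $\alpha-\Lambda\alpha$ at the other core nodes, and vanishes outside the core. By Lemma A.1,
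$$\mathcal I\le\mathcal E(\phi^\circ)=\sum_{\ell=1}^r\frac{\alpha_\ell^2}{\beta_\ell^2}\Big(1+(s-1)\frac{1-\lambda_\ell}{1+\lambda_\ell}\Big)\le Cs.\qquad∎$$

### A.3 Proof of Theorem 3.2

The main task is to show that the coefficients in (6) cannot concentrate in a small part of the tree. We use exponential weights, in the manner of Combes and Thomas [CT73]. The weights vary only along edges of the core, which keeps the constants independent of the degrees in $\mathbb T$.

**Lemma A.2.** *Let $\omega_\tau>0$ satisfy $1/2\le\omega_\tau/\omega_{\tau'}\le2$ for all $\tau\ne0$. If $J\psi=0$, then*
$$\sum_{\tau\in S}\omega_\tau|\psi_\tau|^2\le C\sum_{\tau\in\mathbb T}\omega_\tau|(L\psi)_\tau|^2.$$

*Proof.* At the root, $\psi_0=(L\psi)_0$. For $\tau\in S\setminus\{0\}$ and $1\le j\le r$,
$$0=\mathbf 1^T\psi_{\tau_j}=\mathbf 1^T\Lambda^{j-1}\psi_\tau+\sum_{i=2}^j\mathbf 1^T\Lambda^{j-i}(L\psi)_{\tau_i}.$$
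The rows $\mathbf 1^T\Lambda^{j-1}$ form an invertible Vandermonde matrix, so $|\psi_\tau|^2\le C\sum_{i=2}^r|(L\psi)_{\tau_i}|^2$. Multiply by $\omega_\tau\le2^r\omega_{\tau_i}$ and sum over $\tau$, using the injectivity of $\tau\mapsto\tau_i$. ∎

**Lemma A.3.** *There is a $\theta\in[\max(\rho,1/2),1)$, depending only on $P$ and $y$, such that for every tree and every 1-Lipschitz function $f:\mathbb T\to\mathbb R$,*
$$\sum_{\tau\in\mathbb T}\theta^{f(\bar\tau)}|e_\tau|^2+\sum_{\tau\in S}\theta^{f(\tau)}|\phi^*_\tau|^2\le C\sum_{\tau\in S}\theta^{f(\tau)}.$$

*Proof.* Let $\theta\in[1/2,1)$ and $\omega_\tau=\theta^{f(\bar\tau)}$. Use the inner product $\langle a,b\rangle_\omega=\sum_\tau\omega_\tau a_\tau^TQ_\tau^{-1}b_\tau$. Put $\psi=\phi^*-\phi^\circ$. Both $\psi$ and $\omega\psi=(\omega_\tau\psi_\tau)_\tau$ lie in $\ker J$. Direct calculation gives
$$(L(\omega\psi))_\tau=\omega_\tau\big[(L\psi)_\tau+k_\tau\big],\qquad k_\tau=\Big(1-\frac{\omega_{\tau'}}{\omega_\tau}\Big)\big(\psi_\tau-(L\psi)_\tau\big),$$
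with $k_0=0$. The factor $1-\omega_{\tau'}/\omega_\tau$ vanishes outside $S$ and has modulus at most $\theta^{-1}-1$ on $S$. By Lemma A.2,
$$\|k\|_\omega\le C_1(\theta^{-1}-1)\|L\psi\|_\omega,$$
where $C_1$ does not depend on $\theta$. Fix $\theta\ge\max(\rho,1/2)$ with $0<\theta^{-1}-1\le1/(2C_1)$.

Since $L\psi=e-e^\circ$, orthogonality gives $0=\mathcal E(\phi^*,\omega\psi)=\langle e,e-e^\circ+k\rangle_\omega$. By Cauchy–Schwarz,
$$\|e\|_\omega\le\|e^\circ\|_\omega+\tfrac12\big(\|e\|_\omega+\|e^\circ\|_\omega\big).$$
Thus $\|e\|_\omega^2\le9\|e^\circ\|_\omega^2\le C\sum_{\tau\in S}\omega_\tau$, which bounds the first sum. For the second, apply Lemma A.2 to $\psi$ and use $\phi^*_\tau=\alpha+\psi_\tau$ on $S$. ∎

*Proof of Theorem 3.2.* Take $\theta$ from Lemma A.3. For $\sigma\in\mathbb T$, apply that lemma with $f=d(\bar\sigma,\cdot)$. Projection onto a subtree does not increase distances, so $d(\bar\sigma,\bar\tau)\le d(\sigma,\tau)$. Together with Theorem 3.1, this gives
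$$\sum_{\tau\in\mathbb T}\theta^{d(\sigma,\tau)}|u_\tau|^2\le Cs\delta\le C\mathcal I\delta. \tag{8}$$
In particular, $\max_\tau|u_\tau|^2\le C\mathcal I\delta$. Also $\sum_\tau|u_\tau|^2\le C\mathcal E(\phi^*)=C\mathcal I$.

For $\tau\ne0$, let $m_\tau=\mathcal I^{-1/2}u_\tau^T\xi_\tau$. These are martingale differences under $\mathbb P$ and under each $\mathbb P_x$, and $\sum m_\tau^4\le C\delta$. The sum of their conditional variances has the form
$$V=\mathcal I^{-1}\sum_{\tau\ne0}v_\tau(X_{\tau'}),\qquad0\le v_\tau\le C|u_\tau|^2.$$
Under stationarity, $\mathbb EV=1-\mathcal I^{-1}u_0^TQ_0u_0=1-O(\delta)$. By (2), (8) and $d(\sigma',\tau')\ge d(\sigma,\tau)-2$,
$$\operatorname{Var}(V)\le C\mathcal I^{-2}\sum_{\sigma,\tau}\theta^{d(\sigma,\tau)}|u_\sigma|^2|u_\tau|^2\le C\delta.$$
Since $\delta\le1$, inequality (1) yields $\mathbb E_x(V-1)^2\le C\delta$.

We now use the Heyde–Brown inequality, in the form given in [Hae88]. For martingale differences $m_i$ whose conditional variances sum to $V$, it bounds the Kolmogorov distance between $\sum m_i$ and $N(0,1)$ by an absolute constant times
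$$\Big(\sum_i\mathbb Em_i^4+\mathbb E(V-1)^2\Big)^{1/5}.$$
Under $\mathbb P_x$ this is at most $C\delta^{1/5}$. The root term in (6), after division by $\sqrt{\mathcal I}$, is a deterministic shift of size at most $C\sqrt\delta$. The theorem follows. ∎

### A.4 Proof of Theorem 3.3

We reduce the problem to Szegő's extremal problem. Its connection with linear estimation of the mean of a time series is classical [GS58, Gin26].

By symmetry, the GLS weights are constant on each wave. For any such weights, let $b_k$ be the total weight of wave $H-k$. Put $p_{k\ell}=\sum_{i\le k}b_i\lambda_\ell^{k-i}$ and $q_\ell=\beta_\ell^2(1-\lambda_\ell^2)$. Define
$$B(z)=\sum_{k=0}^Hb_k(\sqrt m\,z)^k,\qquad U_\ell(z)=\sum_{k=0}^Hp_{k\ell}(\sqrt m\,z)^k,\qquad z_0=m^{-1/2}.$$
The weights sum to one exactly when $B(z_0)=1$, and
$$(1-\sqrt m\,\lambda_\ell z)U_\ell(z)=B(z)-\lambda_\ell p_{H\ell}(\sqrt m\,z)^{H+1}. \tag{9}$$
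If $|\tau|=H-k$, the coefficient of $\xi_{\tau\ell}$ in the estimation error is $m^{k-H}p_{k\ell}$. Hence
$$m^H\operatorname{Var}\Big(\sum_\tau g_\tau Y_\tau\Big)=\sum_\ell\big(q_\ell\|U_\ell\|^2+\beta_\ell^2\lambda_\ell^2m^Hp_{H\ell}^2\big). \tag{10}$$
Here $\|\cdot\|$ is the norm of the Hardy space $\mathcal H^2$, that is, the $\ell^2$ norm of the Taylor coefficients. By Cauchy–Schwarz, every $f\in\mathcal H^2$ satisfies
$$\|f\|^2\ge(1-z_0^2)|f(z_0)|^2, \tag{11}$$
with equality exactly for multiples of $1/(1-z_0z)$.

Let $\Omega(z)=\prod_k(1-\sqrt m\,\lambda_kz)$, and let $\Omega_\ell$ be the same product without its $\ell$th factor. The $\lambda_\ell$ are distinct, so the $\Omega_\ell$ have no common zero. Thus $W(t)=\sum_\ell q_\ell|\Omega_\ell(e^{it})|^2$ is a strictly positive cosine polynomial. By the Fejér–Riesz theorem, $W(t)=|\Xi(e^{it})|^2$ for a real polynomial $\Xi$ with no zeros in the closed unit disc. Parseval's identity gives
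$$\sum_\ell q_\ell\|\Omega_\ell f\|^2=\|\Xi f\|^2,\qquad f\in\mathcal H^2.$$
By (11), the minimum of this expression subject to $\Omega(z_0)f(z_0)=1$ is
$$v^*=(1-z_0^2)\,\Xi(z_0)^2/\Omega(z_0)^2.$$
It is attained at a multiple $f^*$ of $1/(\Xi(z)(1-z_0z))$. We claim that $m^H\operatorname{Var}(\hat\mu_{\rm GLS})\to v^*$.

*Upper bound.* Take a real polynomial $f$ with $\Omega(z_0)f(z_0)=1$, and choose the weights by setting $B=\Omega f$. For large $H$ we have $U_\ell=\Omega_\ell f$ and $p_{H\ell}=0$, so (10) equals $\|\Xi f\|^2$. Rescaled Taylor polynomials of $f^*$ show that the limit superior is at most $v^*$.

*Lower bound.* Use the GLS weights, along a subsequence that attains the limit inferior. By (10), the $U_\ell$ are bounded in $\mathcal H^2$. Along a further subsequence they converge weakly, and hence pointwise in the open disc, to functions $U_\ell^\infty$. The coefficient $m^{H/2}p_{H\ell}$ is bounded, so the last term of (9) tends to zero for $|z|<1$. Therefore $(1-\sqrt m\,\lambda_\ell z)U_\ell^\infty(z)$ does not depend on $\ell$, and it equals $1$ at $z_0$. In particular, $\Omega_kU_\ell^\infty=\Omega_\ell U_k^\infty$.

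By Bézout's identity, there are polynomials $R_\ell$ with $\sum R_\ell\Omega_\ell=1$. Then $f=\sum R_\ell U_\ell^\infty$ belongs to $\mathcal H^2$ and satisfies $\Omega_kf=U_k^\infty$ and $\Omega(z_0)f(z_0)=1$. By weak lower semicontinuity of the norm, the limit inferior is at least $\|\Xi f\|^2\ge v^*$.

Since $n/m^H\to1/(1-z_0^2)$, we obtain $v_m=\Xi(z_0)^2/\Omega(z_0)^2$. Now $\Omega(z_0)=\prod_\ell(1-\lambda_\ell)$, and Poisson's formula for the harmonic function $\log|\Xi|^2$ gives the stated integral.

Finally, apply (11) to each $\Omega_\ell f^*$, whose value at $z_0$ is $1/(1-\lambda_\ell)$. This gives $v_m\ge\sum_\ell q_\ell/(1-\lambda_\ell)^2$, which is the stated inequality. Equality holds for $r=1$. For $r\ge2$ it would force $\Omega_1$ and $\Omega_2$ to be proportional, which they are not. ∎

### A.5 Proof of Theorem 3.4

We first show that $\mathcal I$ is nearly additive over subtrees.

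**Lemma A.4.** *For every finite rooted tree and every $k\ge1$,*
$$\Big|\mathcal I(\mathbb T)-\sum_{|\sigma|=k}\mathcal I(\mathbb T_\sigma)\Big|\le C\mathcal R_k,\qquad\mathcal R_k=\sum_{\tau\in\mathbb T}\theta^{(|\tau|-k)_+}.$$

*Proof.* If $\sigma\notin S$, the core of $\mathbb T_\sigma$ is a single node, so $\mathcal I(\mathbb T_\sigma)\le C$. These terms contribute at most $C\mathcal R_k$. We may therefore restrict the sum to $S_k=\{\sigma\in S:|\sigma|=k\}$.

The restriction of $\phi^*$ to $\mathbb T_\sigma$ is admissible in Lemma A.1 for that subtree. Hence
$$\sum_{\sigma\in S_k}\mathcal I(\mathbb T_\sigma)\le\mathcal I(\mathbb T)+C\sum_{\sigma\in S_k}|\phi^*_\sigma|^2\le\mathcal I(\mathbb T)+C\mathcal R_k,$$
by Lemma A.3 with $f(\tau)=(|\tau|-k)_+$.

Conversely, let $\phi^\sigma$ be the minimizer for $\mathbb T_\sigma$. Define $\phi$ to equal $\phi^\sigma$ on $\mathbb T_\sigma$ for $\sigma\in S_k$, and to equal $\phi^\circ$ elsewhere. Then $J\phi=\mathbf 1$. Since $e^\circ$ vanishes outside the core,
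$$\mathcal I(\mathbb T)\le\mathcal E(\phi)\le\sum_{\sigma\in S_k}\big(\mathcal I(\mathbb T_\sigma)+C|\phi^\sigma_\sigma|^2\big)+C\,\#\{\tau:|\tau|\le k\}.$$
Lemma A.3, applied to $\mathbb T_\sigma$ with $f=d(\sigma,\cdot)$, gives $|\phi^\sigma_\sigma|^2\le C\sum_{\tau\in\mathbb T_\sigma}\theta^{|\tau|-k}$. So the error terms total at most $C\mathcal R_k$. ∎

*Proof of Theorem 3.4.* Let $Z_k$ be the size of wave $k$. The Seneta–Heyde theorem [AN72, Chapter I] provides constants $c_k$ with $c_{k+1}/c_k\to m$ such that $Z_k/c_k$ has a finite positive limit almost surely on survival. Hence $Z_{k+1}/Z_k\to m$, and
$$Z_{H-i}/n\to(1-1/m)m^{-i}\qquad\text{for each }i\ge0.$$
These limits sum to one, so for fixed $j$,
$$\mathcal R_{H-j}/n\to\eta_j:=(1-1/m)\sum_{i\ge0}m^{-i}\theta^{(j-i)_+}.$$
By dominated convergence, $\eta_j\to0$ as $j\to\infty$.

Under the unconditioned law, and given $Z_{H-j}$, the subtrees rooted in wave $H-j$ are independent copies of $\mathbb T^j$. The variable $\mathcal I(\mathbb T^j)\le C|\mathbb T^j|$ is integrable, and $Z_{H-j}\to\infty$ on survival. The weak law of large numbers and Lemma A.4 give, on survival,
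$$|\mathcal I(\mathbb T^H)/n-\kappa_j|\le C\eta_j+o_{\mathbb P}(1),\qquad\kappa_j=(1-1/m)m^{-j}\,\mathbb E\,\mathcal I(\mathbb T^j).$$
It follows that $|\kappa_i-\kappa_j|\le C(\eta_i+\eta_j)$. Thus $\kappa_j$ has a finite limit $\kappa$, and $\mathcal I(\mathbb T^H)/n\to\kappa$ in probability.

Nodes of wave $H-r$ that have a descendant in wave $H$ belong to the core. By the same law of large numbers, their number divided by $n$ tends to $(1-1/m)m^{-r}\mathbb P(Z_r>0)>0$. So $s/n$ is bounded away from zero in probability, and Theorem 3.1 gives $\kappa>0$.

It remains to show that $\delta\to0$ in probability. Fix $R$ and $j>2R$. A ball of radius $R$ lies either in waves $0,\dots,H-j+2R$ or in a single subtree rooted in wave $H-j$. The first set contains a fraction of the nodes tending to $m^{2R-j}$. The largest of the subtrees has size $o_{\mathbb P}(n)$, because the maximum of $k$ independent copies of an integrable variable is $o_{\mathbb P}(k)$. Since $j$ is arbitrary, the largest ball of radius $R$ has size $o_{\mathbb P}(s)$. Hence $\delta\le\theta^R+o_{\mathbb P}(1)$ for every $R$.

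Apply Theorem 3.2 conditionally on the tree and take expectations. Slutsky's lemma completes the proof, with $v=1/\kappa$. ∎

### A.6 Proof of Theorem 4.1

In this proof, constants may also depend on $D$, and $n$ is large. By (3) and Theorem 3.1, $cn\le\mathcal I\le Cn$. By (1), it suffices to prove the first two assertions under stationarity. The remaining assertions then follow from Theorems 3.1 and 3.2 and the bound (4).

*Step 1: concentration.* Fix $k$ and a function $\Psi:G^{k+1}\to\mathbb R$. Let $\bar\Psi$ be the average of $\Psi(X_{\tau^{(k)}},\dots,X_\tau)$ over the $n-O(1)$ nodes with $|\tau|\ge k$.

Revealing $X_\sigma$ changes the conditional mean of the term indexed by $\tau$ only if $\tau\in\mathbb T_\sigma$. The change is at most $C\theta^{d(\sigma,\tau)}$, because $\|P^jf-\pi(f)\|_\infty\le C\rho^j\|f\|_\infty$. So the Doob martingale of the sum has increments bounded by $b_\sigma=C\sum_{\tau\in\mathbb T_\sigma}\theta^{d(\sigma,\tau)}$. Summing over the ancestors of each $\tau$ gives $\sum b_\sigma\le Cn$, while (4) gives $\max b_\sigma\le Cn^{1-\varepsilon}$. By the Azuma–Hoeffding inequality,
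$$\mathbb P(|\bar\Psi-\mathbb E\bar\Psi|>t)\le2\exp(-cn^\varepsilon t^2),$$
where the constants in this step also depend on $k$ and $\Psi$.

Put $\eta=(\log n)^{-2}$. Let $\mathcal G$ be the event that every state of $G$ is sampled and that $|\hat C^{(k)}_{ij}-\gamma(i+j)|\le\eta$ for all $1\le k\le r$ and $0\le i,j\le k$. Applying the last inequality to finitely many functions $\Psi$ gives $\mathbb P(\mathcal G^c)=o(1/n)$.

*Step 2: the estimated parameters.* The matrix $(\gamma(i+j))_{0\le i,j\le k}$ equals $\sum_\ell\beta_\ell^2z_\ell z_\ell^T$, where $z_\ell=(1,\lambda_\ell,\dots,\lambda_\ell^k)^T$. It is positive definite for $k<r$ and singular for $k=r$. On $\mathcal G$, the determinants for $k\le r$ are estimated to within $C\eta=o(1/\log n)$. Therefore $\hat r=r$.

The coefficients of $\chi$ satisfy $\sum_{j=0}^r\gamma(i+j)a_j=0$. Define $\zeta_i=\sum_{j=0}^r\hat C^{(r)}_{ij}a_j$ for $0\le i<r$. On $\mathcal G$,
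$$\sum_{j<r}\hat C_{ij}(\hat a_j-a_j)=-\zeta_i,$$
so $|\hat a-a|\le C|\zeta|\le C\eta$. Simple real roots of a real polynomial remain real and vary smoothly under small real perturbations of its coefficients. Write $\nu_0=(\lambda_\ell,\beta_\ell^2)_\ell$ and $\hat\nu=(\hat\lambda_\ell,\hat w_\ell)_\ell$. On $\mathcal G$, the procedure does not fail and
$$|\hat\lambda-\lambda|\le C|\zeta|,\qquad|\hat\nu-\nu_0|\le C\eta. \tag{12}$$

By (7), $\zeta_i$ is the empirical covariance of $Y_{\tau^{(r+i)}}$ and $R_\tau=\sum_{j=1}^r\Delta_j(\tau^{(r-j)})$. The node $\tau^{(r+i)}$ is a strict ancestor of every $\tau^{(r-j)}$ in this sum. Group the terms according to the node $\tau^{(r-j)}$, noting that each node occurs a bounded number of times. Then both $\sum_\tau R_\tau$ and $\sum_\tau Y_{\tau^{(r+i)}}R_\tau$ are sums of at most $n$ bounded martingale differences. Azuma–Hoeffding gives
$$\|\zeta\|_{L^4}\le Cn^{-1/2}. \tag{13}$$

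*Step 3: dependence of GLS on the parameters.* For $\nu=(l_\ell,w_\ell)_\ell\in\mathbb C^{2r}$ near $\nu_0$, define $L_\nu$ and $Q_\nu$ by substituting $\nu$ for $\nu_0$. Put $M_\nu=L_\nu^TQ_\nu^{-1}L_\nu$, with no complex conjugation. These matrices have boundedly many nonzero entries in each row and column. Their operator norms are therefore bounded, and $\|M_\nu-M_{\nu_0}\|\le C|\nu-\nu_0|$.

For $\psi\in\ker J$, Lemma A.2 gives $\sum_{\tau\in S}|\psi_\tau|^2\le C\mathcal E(\psi)$. Iterate $\psi_\tau=\Lambda\psi_{\tau'}+(L\psi)_\tau$ at most $r-1$ times and use the bound on referrals. This extends the inequality to $\sum_{\tau\in\mathbb T}|\psi_\tau|^2\le C\psi^TM_{\nu_0}\psi$.

Let $\Pi$ be the orthogonal projection onto $\ker J$. By a Neumann series, $\Pi M_\nu$ has an inverse of norm at most $C$ on the complexification of $\ker J$. This holds for all $\nu$ in a neighborhood of a closed polydisc $\mathcal D$ centered at $\nu_0$, whose radius does not depend on the tree. Define
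$$\phi(\nu)=\phi^\circ-(\Pi M_\nu|_{\ker J})^{-1}\Pi M_\nu\phi^\circ,\qquad u(\nu)=Q_\nu^{-1}L_\nu\phi(\nu),\qquad\mathcal I_\nu=\phi(\nu)^TM_\nu\phi(\nu).$$
These functions are holomorphic near $\mathcal D$, with $|u(\nu)|\le C\sqrt n$ and $|\mathcal I_\nu|\le Cn$.

For real $\nu$, we have $J\phi(\nu)=\mathbf 1$ and $\Pi M_\nu\phi(\nu)=0$, so $\phi(\nu)$ is the minimizer in Lemma A.1 for the parameter $\nu$. Let $\hat\mu(\nu)$ be the GLS estimator computed with that parameter. Taking $\psi=F$ in (5) gives
$$\mathcal I_\nu\,(\hat\mu(\nu)-\mu)=A(\nu)+\sum_\ell(\lambda_\ell-l_\ell)B_\ell(\nu), \tag{14}$$
where
$$A(\nu)=\sum_\tau u_\tau(\nu)^T\xi_\tau,\qquad B_\ell(\nu)=\sum_{\tau\ne0}u_{\tau\ell}(\nu)\,y_\ell(X_{\tau'}).$$

For each fixed $\nu\in\mathcal D$, orthogonality gives $\mathbb E|A(\nu)|^2\le Cn$. By (2) and (4),
$$\mathbb E|B_\ell(\nu)|^2\le C\sum_{\sigma,\tau}\theta^{d(\sigma,\tau)}|u_\sigma(\nu)||u_\tau(\nu)|\le Cn^{2-\varepsilon}.$$
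Since $|B_\ell(\nu)|\le Cn$ always, $\mathbb E|B_\ell(\nu)|^4\le Cn^{4-\varepsilon}$.

Let $A^*$ and $B^*$ be the suprema of $|A|+|\nabla A|$ and $\sum_\ell|B_\ell|$ over the concentric polydisc of half the radius. Cauchy's formula bounds them by constant multiples of the averages of $|A|$ and $\sum_\ell|B_\ell|$ over the distinguished boundary of $\mathcal D$. By Minkowski's inequality,
$$\|A^*\|_{L^2}\le C\sqrt n,\qquad\|B^*\|_{L^4}\le Cn^{1-\varepsilon/4}. \tag{15}$$
Cauchy's formula also gives $|\nabla\mathcal I_\nu|\le Cn$ on the smaller polydisc.

*Step 4: substitution.* On $\mathcal G$, (12) gives $|\hat{\mathcal I}-\mathcal I|\le C\eta n$. This proves that $\hat{\mathcal I}/\mathcal I\to1$ in probability. Comparing (14) at $\hat\nu$ and at $\nu_0$, we find that on $\mathcal G$,
$$|\tilde\mu-\hat\mu_{\rm GLS}|\le\frac Cn\big(\eta A^*+|\zeta|B^*\big).$$
By (13), (15) and Hölder's inequality, the right side has $L^2$ norm at most $Cn^{-1/2}(\eta+n^{-\varepsilon/4})=o(n^{-1/2})$.

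On $\mathcal G$, the last step of the procedure applies the 1-Lipschitz projection $p$ onto $[\min y,\max y]$. This interval contains $\mu$ in its interior, so $|p(t)-t|\le C(t-\mu)^2$ for all real $t$. Therefore, on $\mathcal G$,
$$|\hat\mu_{\rm fGLS}-\hat\mu_{\rm GLS}|\le|\tilde\mu-\hat\mu_{\rm GLS}|+C(\hat\mu_{\rm GLS}-\mu)^2.$$
The last term has $L^2$ norm $O(1/n)$, by (6) and Azuma–Hoeffding.

Finally, $\hat\mu_{\rm fGLS}$ is bounded by construction, and $\hat\mu_{\rm GLS}$ is bounded by (6) and Cauchy–Schwarz. So $\mathcal G^c$ contributes at most $C\,\mathbb P(\mathcal G^c)=o(1/n)$ to the mean squared difference. Altogether, $\mathbb E(\hat\mu_{\rm fGLS}-\hat\mu_{\rm GLS})^2=o(1/n)$. ∎
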